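\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}
\DeclareMathOperator{\diam}{diam}

\title{The deepest point in the supremum norm: \\ a transition at Brownian roughness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The spatial median of a sample of curves minimizes the sum of the distances to the observations, and it is the deepest point for the associated distance depth. Its asymptotic theory is well developed in Hilbert spaces. We study it in the space of continuous functions with the supremum norm, which is neither smooth nor strictly convex. For stationary Gaussian curves on the circle with Hurst index $H\in(0,1)$, we prove that every empirical median has uniform error $n^{-\min(H,1/2)+o(1)}$. The median satisfies the central limit theorem in the space of continuous functions if and only if $H>1/2$, that is, exactly when the curves are smoother than Brownian motion. The limit solves an equation of fractional order $H$ driven by white noise, and it is half a derivative rougher than the data.
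\end{abstract}

\section{Introduction}
The median of a set of real numbers minimizes the sum of the distances to them. The same rule makes sense in any Banach space, where it defines the spatial median, an estimator with $50\%$ breakdown point (see \cite{Kemp87}). Its population version is the deepest point for the depth $x\mapsto(1+E\|x-X\|)^{-1}$. Functional data are usually modelled as random continuous functions, and the natural norm for them is the supremum norm. The resulting depth is the $L^\infty$ depth studied in \cite{LH15}.

The available asymptotic theory concerns other norms. Consistency in weak topologies was obtained in \cite{Cadr01,Gerv08}. Chakraborty and Chaudhuri \cite{CC14a} proved norm consistency in Hilbert spaces. They discussed an extension to $L_p$, $1<p<\infty$, based on differentiability and strong convexity of the objective function. Norm consistency is now known in all separable uniformly convex spaces \cite{Romo22}, and root-$n$ asymptotic normality is known in Hilbert spaces (see \cite{Romo22}, and \cite{CCZ13,CC14b} for related estimators). For $p=1$ one obtains the coordinatewise median \cite{CC14a}, which satisfies a uniform central limit theorem for fractional Brownian motions of every index (see \cite{KZ11,Swan07}). This leaves $p=\infty$, where we know of no earlier rate or limit theorem for an infinite dimensional model.

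We show that in this case the answer depends on the roughness of the curves. In Section \ref{s2} we introduce the Gaussian model and prove that the Hessian of the objective function is an operator of fractional order $H$. In Section \ref{s3} we describe the set of empirical deepest points. Section \ref{s4} contains the main result, Theorem \ref{main}: the rate is $n^{-\min(H,1/2)+o(1)}$, and the central limit theorem holds exactly for $H>1/2$. The indices $0.3$, $0.5$ and $0.7$ used in the simulations of \cite{CC14a} thus lie below, at and above the threshold.

The difficulty is that each observation pulls on the median only at the point where it is farthest from it. The score is a signed point mass, and a small change in the median can make this mass jump. We therefore linearize the estimating equation separately at each location and scale. At the finest scales linearization fails, and we use a truncation argument of the type introduced by De Giorgi \cite{DG57}. Linearization above a microscopic scale is also central in the theory of random matching (see \cite{AST19,GHO21}), and the exponent $1/2$ is critical for matching on the line with concave cost \cite{GT23}. No result from that theory is used here. Our bounds on near ties are local relatives of the anti-concentration inequalities in \cite{CCK15}, and integration by parts under a Gibbs measure is a standard device (see, e.g., \cite{Chat14}).

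\section{The deepest point in the supremum norm}
\label{s2}
Let $\T=\mathbb{R}/\mathbb{Z}$, let $|s-t|$ be the distance on $\T$, and let $\|\cdot\|$ be the supremum norm on $C(\T)$. We observe $m+X_1,\ldots,m+X_n$. Here $m\in C(\T)$, and the $X_i$ are independent copies of a centered Gaussian process $X$ with
\begin{equation}\label{model}
EX(s)X(t)=\sum_{k\in\mathbb{Z}}s_ke^{2\pi ik(s-t)},\qquad s_k=s_{-k}\asymp(1+|k|)^{-1-2H},\qquad 0<H<1.
\end{equation}
Thus $E(X(s)-X(t))^2\asymp|s-t|^{2H}$. Examples are the periodic Mat\'ern processes, including the periodic Ornstein--Uhlenbeck process for $H=1/2$. By translation equivariance we take $m=0$.

Let $t_*$ be the point where $|X|$ is largest, and let $\sigma_*$ be the sign of $X(t_*)$. The mean shape of a curve around its highest peak determines the numbers
\begin{equation}\label{psi}
\psi(k)=\frac1{s_k}\int_\T E[\sigma_*X(t_*+z)]\cos(2\pi kz)\,dz .
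\end{equation}
Let $\Psi$ multiply the $k$th Fourier coefficient by $\psi(k)$, and put $\En(f)=E\|X+f\|-E\|X\|$.

\begin{theorem}\label{hess}
The operator $\Psi$ is the Hessian of $\En$ at $0$ along trigonometric polynomials. There are constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(i)] $c(1+|k|)^H\log^{-C}(2+|k|)\le\psi(k)\le C(1+|k|)^H\log^{1/2}(2+|k|)$.
\item[(ii)] If $K\ge1$ and $f$ has only frequencies $K/2\le|k|\le2K$, then $\|\Psi^{-1}f\|\le CK^{-H}\log^C(2K)\,\|f\|$.
\item[(iii)] If $K\ge C$ and $|\widehat f(k)|\ge K^{-5}$ for some $|k|\le2K$, then $\En(f)\ge K^{-11}$. In particular, $0$ is the unique deepest point.
\end{enumerate}
\end{theorem}

We first fix notation. Write $L=\log n$, with $n$ large. In this section $n$ is only a parameter. We write $a\lesssim b$ for $a\le Cb$ and $a\la b$ for $a\le L^Cb$. Constants depend only on the law of $X$ and on exponents fixed in advance. The symbol $\iota$ denotes a quantity that is $O(n^{-D})$ for every $D$. We use the Gaussian concentration, Dudley and Bernstein inequalities freely (see, e.g., \cite{LT91}).

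To remove absolute values, consider the two sheets $G=\T\times\{\pm1\}$, and extend each $f\in C(\T)$ by $f(t,\sigma)=\sigma f(t)$. Let $d(x,y)$ be the distance on $\T$ if $x,y$ lie on the same sheet, and $1$ otherwise. Put
\[
[f]_\gamma=\sup_{x\ne y\in G}\frac{|f(x)-f(y)|}{d(x,y)^\gamma}\ \ge 2\|f\|,\qquad\omega(z)=z^H\log(n/z).
\]
We say that $f$ has modulus $C\omega$ if $|f(x)-f(y)|\le C\omega(d(x,y))$ on $G$. Gaussian concentration at each dyadic distance shows that $X$ has modulus $\omega$ with probability $1-\iota$.

For $u\in C(\T)$ let
\[
S(u)=\|X+u\|=\max_G(X+u),\qquad\Gamma_u(x)=S(u)-X(x)-u(x).
\]
For fixed $u$, the gap $\Gamma_u$ almost surely vanishes at a single point $\tau_u$, since all increments of $X$ on $G$ have positive variance (Lemma 2.6 in \cite{KP90}). Write $\Gamma=\Gamma_0$ and $\tau=\tau_0=(t_*,\sigma_*)$. By stationarity and symmetry, $\tau$ is uniform on $G$. Hence
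\[
R(u):=S(u)-S(0)-u(\tau)\in[0,2\|u\|],\qquad ER(u)=\En(u)=\En(-u).
\]
Let $\|\phi\|_*^2=\sum_k|\widehat\phi(k)|^2/s_k$, and let $\xi_\phi\sim N(0,\|\phi\|_*^2)$ be the corresponding linear functional of $X$. The Cameron--Martin formula reads $ES(u+s\phi)=E[S(u)\exp(s\xi_\phi-s^2\|\phi\|_*^2/2)]$. Differentiating at $s=0$ gives
\begin{equation}\label{stein}
E\phi(\tau_u)=\Lambda(u,\phi)+E[R(u)\xi_\phi],\qquad\Lambda(u,\phi):=E[u(\tau)\xi_\phi].
\end{equation}
Since $R(su)/s\to0$ boundedly as $s\downarrow0$,
\begin{equation}\label{deriv}
\Lambda(u,\phi)=\lim_{s\downarrow0}s^{-1}E\phi(\tau_{su}).
\end{equation}
For $\rho\le1$, a \emph{$\rho$-bump} with center $t_0$ is a $C^2$ function $\phi$ on $\T$ that vanishes for $|t-t_0|>\rho$ and satisfies $|\phi^{(j)}|\le\rho^{-j}$ for $j=0,1,2$. Then $|\widehat\phi(k)|\lesssim\rho(1+\rho|k|)^{-2}$, so $\|\phi\|_*\lesssim\rho^{-H}$.

\subsection{Near ties for the maximum}
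For a closed arc $I$ in one sheet, let $I^\rho$ be its open $\rho$-neighbourhood in $G$.

\begin{lemma}\label{ties}
Let $u\in C(\T)$, $\delta>0$ and $n^{-2}\le|I|\le\rho\le1$. Let $T(F)$ be the event $\{\min_F\Gamma_u\le\delta\}$.
\begin{enumerate}
\item[(a)] If $\delta\le|I|^H/L$, then $P(T(I))\lesssim P(\tau_u\in I^{|I|})+\iota$.
\item[(b)] $P(T(I)\cap T(G\setminus I^\rho))\la\delta\rho^{-H}\{P(T(I))+\iota\}$.
\item[(c)] $P(T(I))\la|I|+(\delta+\|u\|)^{1/H}$.
\item[(d)] Let $\phi$ be a $\rho$-bump with $\rho\ge1/n$, and let $O_u(\delta)$ be its oscillation on $\{\Gamma_u\le\delta\}$. Then
$EO_u(\delta)\la\delta\rho^{-H}\{\rho+(\delta+\|u\|)^{1/H}\}+1/n$.
\item[(e)] $E\diam\{\Gamma_u\le\delta\}\lesssim\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth $\zeta$ with $\|\zeta\|_*\lesssim\rho^{-H}$ which, on the sheet of $I$, takes values in $[0,1]$, equals $1$ on $I$ and vanishes outside $I^\rho$. It is nonpositive on the other sheet. Write $X=X'+g\zeta/\|\zeta\|_*$, with $g$ standard normal and independent of $X'$, and condition on $X'$.

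As $g$ increases, $\max_I(X+u)$ increases at rate $1/\|\zeta\|_*$. The global maximum increases no faster, and the maximum outside $I^\rho$ does not increase. Hence $T(I)$ is a half-line $\{g\ge g_0\}$, and $\tau_u\in I^\rho$ once $g>g_0+\delta\|\zeta\|_*$. For $\rho=|I|$ and $\delta\le|I|^H/L$ this shift is $O(1/L)$, which proves (a). The event in (b) is a subset of the half-line of length at most $2\delta\|\zeta\|_*$. On the half-line the normal density is at most $CL\,P(g\ge g_0)+\iota$. This proves (b).

For (c), use $\Gamma\le\Gamma_u+2\|u\|$, lengthen $I$ by $\{L(\delta+2\|u\|)\}^{1/H}$, and apply (a) to $\Gamma$ and the uniform point $\tau$.

Next let $J$ be an arc with $|J|\ge z\ge2n^{-2}$. We claim that the probability that $\{\Gamma_u\le\delta\}$ contains points $x\in J$ and $y$ with $d(x,y)\ge z$ is
\begin{equation}\label{pair}
\la\delta z^{-H}\min\{1,\,|J|+(\delta+\|u\|)^{1/H}\}.
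\end{equation}
If $\delta>(z/2)^H/L$, this follows from (c). Otherwise, cover $J$ by consecutive arcs of length $z/2$ and apply (b) and (a) to each. The sum is $\la\delta z^{-H}\{P(\tau_u\in J^z)+\iota\}$, and (c) gives the claim.

To obtain (d), multiply (\ref{pair}) by $z/\rho$ and sum over dyadic $z\le\rho$, using $H<1$. Distances of order $n^{-2}$ or less contribute $O(1/n)$. Finally, (\ref{pair}) with $n$ of order $1/z$ gives $P(\diam\{\Gamma_u\le\delta\}\ge z)\lesssim\delta z^{-H}\log^C(2/z)$. Integration in $z$ proves (e).
\end{proof}

We also need to know that near ties do occur at every scale. Given $X$ and $\beta\ge2$, draw $x=(t,\sigma)$ and $y=(t',\sigma')$ independently from the density on $G$ proportional to $e^{\beta X}$. Write $d=d(x,y)$. Unconditionally, $t$ is uniform and independent of $(t'-t,\sigma\sigma')$.

\begin{lemma}\label{gibbs}
There is a constant $C_0$ such that the following hold.
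\begin{enumerate}
\item[(a)] $\beta P(d\ge z)\lesssim z^{-H}\log^{1/2}(2/z)$ for $0<z\le1$.
\item[(b)] If $1\le K\le n$ and $\beta\ge L^{C_0}K^H$, then $\beta P(L^{-C_0}\le Kd\le1/10)\ga K^H$.
\item[(c)] If $\beta\le n^2$, then $P(\Gamma(x)>L^2/\beta)=\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be the part of $X$ with frequencies $|k|>K$. It is independent of $X-Z$. Let $V(\cdot,\cdot)$ be the variance of its increments between fixed points. From (\ref{model}), $V\lesssim\min(d,1/K)^{2H}$. The reverse bound holds within a sheet, as one sees by summing over $K'<k\le3K'$ with $K'=\max(K,\lceil1/d\rceil)$. Gaussian integration by parts gives
\begin{equation}\label{ibp}
EZ(x)=\tfrac12\beta\,EV(x,y).
\end{equation}
The left side is at most $E\|Z\|\lesssim K^{-H}\log^{1/2}(2K)$. This proves (a) for pairs on the same sheet. Increments of $X$ between different sheets have variance at least $4s_0$. So (\ref{ibp}) for $X$ itself gives $\beta P(\sigma\ne\sigma')\lesssim1$, which completes (a).

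For (b), let $K\le n^2$ and $\beta\ge L^3K^H$. The function $F(s)=\beta^{-1}E\log\int_Ge^{\beta(X-Z+sZ)}$, with normalized Haar measure, is convex. Integrating over the arc around $\tau$ of radius $(2+\beta[X]_{H/2})^{-2/H}$ shows that $F(1)\ge E\|X\|-C\beta^{-1}\log\beta$. Thus
\[
EZ(x)=F'(1)\ge F(1)-F(0)\ge E\|X\|-E\|X-Z\|-C\beta^{-1}\log\beta.
\]
Evaluate $X$ at a maximizer of $X-Z$ and at a point at distance $z=1/(KL)$ from it, and take the larger value. Since $E\|(X-Z)''\|\lesssim K^{2-H}L^{1/2}$, independence gives
\[
E\|X\|-E\|X-Z\|\ge cz^H-Cz^2K^{2-H}L^{1/2}\gtrsim(KL)^{-H}.
\]
By (\ref{ibp}), $\beta E\min(d,1/K)^{2H}\ga K^{-H}$. By (a), the ranges $Kd<L^{-C}$ and $Kd>L^C$ contribute less than half of this bound if $C$ is large. Hence $\beta P(L^{-C}\le Kd\le L^C)\ga K^H$. Replacing $K$ by $\lceil10L^CK\rceil$ proves (b).

If $X$ has modulus $\omega$ and $\beta\le n^2$, then $\int e^{-\beta\Gamma}\ge n^{-C}$. The conditional probability in (c) is then at most $n^Ce^{-L^2}$.
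\end{proof}

\subsection{The Hessian at the deepest point}
\begin{proof}[Proof of Theorem \ref{hess}]
For a trigonometric polynomial $\phi$, integration by parts and stationarity give
\[
E[u(x)\xi_\phi]=\beta E[u(x)\phi(x)-u(x)\phi(y)]=\int_\T u\,\Psi_\beta\phi,
\]
where $\Psi_\beta$ has multiplier $\psi_\beta(k)=\beta E[1-\sigma\sigma'\cos2\pi k(t-t')]$. As $\beta\to\infty$, the left side tends to $\Lambda(u,\phi)$. Taking $u=\phi$ to be a cosine and then a sine, and adding, shows that $\psi_\beta(k)\to\psi(k)$. Hence $\Lambda(u,\phi)=\int u\,\Psi\phi$, and $\Psi$ is the Hessian by (\ref{deriv}).

The upper bound in (i) follows from Lemma \ref{gibbs}(a). Also $\psi(0)=E[\sigma_*\widehat X(0)]/s_0>0$, because $\sigma_*$ is a nonconstant nondecreasing function of $\widehat X(0)$ when the other coefficients are fixed.

For (ii), take $n$ of order $K$ and $\beta$ large. Split $\psi_\beta=\psi_1+\psi_2$, where $\psi_1$ is the contribution of $\{Kd\le1/10\}$. By Lemma \ref{gibbs}(b),
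\[
a:=\beta K^2E[d^2;Kd\le1/10]\ga K^H.
\]
For real $k$ with $K/4\le|k|\le4K$, we have $\psi_1(k)\asymp a$ and $|\psi_1^{(j)}(k)|\lesssim aK^{-j}$ for $j=1,2$. Multiply $e^{-s\psi_1}$ by a smooth cutoff supported in this range and equal to $1$ on $K/2\le|k|\le2K$. Two integrations by parts and Poisson summation show that the resulting kernel has $L^1$ norm $\lesssim e^{-csa}$.

Further, $\psi_2=a'-\widehat\mu$ for a signed measure $\mu$ of total variation at most $a'$. So $e^{-s\psi_2}$ acts as a contraction on $C(\T)$. Integrating $e^{-s\psi_1}e^{-s\psi_2}$ over $s>0$ gives $\|f\|\lesssim a^{-1}\|\Psi_\beta f\|$. Letting $\beta\to\infty$ proves (ii) and the lower bound in (i).

For (iii), note that $\En$ is convex, even and translation invariant. Hence $\En(f)\ge\En(f*\cos(2\pi k\,\cdot))=\En(|\widehat f(k)|e)$, where $e$ is a harmonic of amplitude one and $\|e\|_*\lesssim K^{3/2}$. The map $s\mapsto\En(se)$ is nondecreasing for $s\ge0$. At $s=K^{-5}$, the Cameron--Martin formula gives
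\[
\En(se)\ge s^2\psi(k)/4-Cs^3K^{9/2}\ge K^{-11}.\qedhere
\]
\end{proof}

\section{Computation and geometry of the empirical deepest point}
\label{s3}
Let $\mathcal{M}_n$ be the set of minimizers of $\sum_i\|X_i-f\|$ over $C(\T)$. It can be found by linear programming, using the intersection property of balls familiar from hyperconvex spaces (see \cite{AP56}).

\begin{fact}\label{lp}
Minimize $\sum_ir_i$ subject to $r_i+r_j\ge\|X_i-X_j\|$ for all $i,j$. Then $\mathcal{M}_n$ consists of the continuous functions $f$ such that $\max_i(X_i-r_i)\le f\le\min_i(X_i+r_i)$ for some optimal $(r_i)$. In particular, $\mathcal{M}_n$ is nonempty and contains both envelopes.
\end{fact}

Indeed, any $f$ gives the feasible vector $r_i=\|X_i-f\|$ and lies between its envelopes. Conversely, the envelopes of a feasible vector are ordered, and every $f$ between them has $\|X_i-f\|\le r_i$.

Every median has norm at most $2\max_i\|X_i\|$. Thus, if all the $X_i$ have modulus $\omega$, every median lies between two medians of modulus $2\omega$. For upper bounds it is enough to treat these.

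Fact \ref{lp} holds on any compact domain, and it shows why some homogeneity of the model is needed. For fractional Brownian motion on $[0,1]$ started at $0$, the upper envelope $f$ satisfies $f(0)=\min_ir_i\ge\min_i\|X_i\|-\|f\|$. By the bound $P(\|X\|\le a)\le\exp(-ca^{-1/H})$ for small $a$ \cite{MR95}, its error is then at least of order $(\log n)^{-H}$.

It is convenient to work with $h=-\widehat m$ for $\widehat m\in\mathcal{M}_n$. This function minimizes $P_nS(h)$, where $P_n$ denotes the sample average. Let $\phi^+(u)$ and $\phi^-(u)$ be the maximum and the minimum of $\phi$ on $\{\Gamma_u=0\}$. These are the one-sided derivatives of $S$ at $u$ in the direction $\phi$, so
\begin{equation}\label{opt}
P_n\phi^-(h)\le0\le P_n\phi^+(h)\qquad\text{for all }\phi\in C(\T).
\end{equation}
The score at the true center is the signed measure $\nu_n=n^{-1}\sum_i\sigma_{*,i}\delta_{t_{*,i}}$, for which $\nu_n(\phi)=P_n\phi(\tau)$.

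\section{Asymptotic properties of the empirical deepest point}
\label{s4}
Fix an even smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $K=1,2,4,\ldots$ let $\Pi_K$ have multiplier $\chi(k/K)$. Put $\Delta_1=\Pi_1$ and $\Delta_K=\Pi_K-\Pi_{K/2}$ for $K\ge2$.

\begin{theorem}\label{main}
Assume (\ref{model}), and let $\alpha=\min(H,1/2)$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, almost surely $\sup_{\widehat m\in\mathcal{M}_n}\|\widehat m\|\le n^{-\alpha+\epsilon}$ for all large $n$. Also, $\inf_{\widehat m\in\mathcal{M}_n}\|\widehat m\|\ge n^{-\alpha-\epsilon}$ with probability tending to one.
\item[(ii)] If $H>1/2$, there are $c>0$ and $K_n\to\infty$ such that, almost surely for all large $n$,
\[
\sup_{\widehat m\in\mathcal{M}_n}\|\widehat m-\Psi^{-1}\Pi_{K_n}\nu_n\|\le n^{-1/2-c}.
\]
For every measurable choice $\widehat m_n\in\mathcal{M}_n$, the sequence $\sqrt n\,\widehat m_n$ converges in distribution in $C(\T)$ to the centered Gaussian process $U$ with covariance $\sum_k\psi(k)^{-2}e^{2\pi ik(s-t)}$.
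\item[(iii)] If $H\le1/2$, no measurable choice makes $\sqrt n\,\widehat m_n$ tight in $C(\T)$.
\end{enumerate}
\end{theorem}

In (ii), $\Psi U$ is white noise. By Theorem \ref{hess}(i), the spectrum of $U$ is, up to logarithms, that of a process with Hurst index $H-1/2$. The efficiency relative to the mean at frequency $k$ is $s_k\psi(k)^2=|k|^{-1+o(1)}$.

The main step of the proof shows that a bound $[h]_\gamma\le B$ improves to $[h]_\gamma\le B/2$ until $B$ reaches the noise level.

\subsection{Uniform estimates for the sample}
Let $q=\lceil6/H\rceil$. Fix $\gamma>0$ so small that
\begin{equation}\label{gam}
\kappa:=H-\gamma-\gamma/H\ge H/2,\qquad q\gamma<H/8,\qquad\kappa(q+H/8)>qH.
\end{equation}
Fix $\epsilon\in(0,1/2)$. Let $M\asymp n^\eta$ be a power of two and $Q=M^q$, where $\eta>0$ is so small that
\begin{equation}\label{eta}
M^{4+2/\gamma}\le n^\epsilon,\qquad Q^4\le n^{\gamma\epsilon H/80}.
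\end{equation}
Call a dyadic length $\ell\in[n^{-1+\epsilon},n^{-\epsilon H/80}]$ \emph{admissible}, and put
\[
B=\ell^{H-\gamma},\qquad N(\rho)=B\rho^{1+\gamma-H}.
\]
For $\rho\ge\ell$ we have $B\rho^\gamma\le\rho^H$ and $nN(\rho)\ge n\ell\ge n^\epsilon$. So above the scale $\ell$, a function with $[h]_\gamma\le B$ oscillates less than the data. The quantity $N(\rho)$ is the natural size of $\Lambda(h,\phi)$ for a $\rho$-bump $\phi$.

Let $C_1$ be a large constant. For an arc $I\subset\T$, let $D(I)$ be the largest diameter of a compact set $F\subset G$ that meets $I\times\{\pm1\}$ and satisfies $\Gamma\le C_1B(\diam F)^\gamma$ on $F$. If there is no such set, put $D(I)=0$. A maximizer $x$ of $X+u$ satisfies $\Gamma(x)\le u(x)-u(\tau)$. This gives the following property.
\begin{quote}
(D) Let $F$ consist of $\tau$ and of maximizers of $X+u$ for some functions $u$ with $[u]_\gamma\le C_1B$. If $F$ meets $I\times\{\pm1\}$, then $\diam F\le D(I)$.
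\end{quote}

Suppose that $|I|\ge\ell$ and $z\ge4|I|$. If $D(I)\in[z,2z)$, then the gap is $O(Bz^\gamma)$ both on a copy of $I$ and at distance at least $z/4$ from that copy. By Lemma \ref{ties}(b) and (c), this has probability $\la Bz^{\gamma-H}\{|I|+(Bz^\gamma)^{1/H}\}$. Since $(Bz^\gamma)^{1/H}\le|I|(z/|I|)^{\gamma/H}$, dyadic summation gives
\begin{equation}\label{range}
P(D(I)\ge z)\la N(|I|)(|I|/z)^\kappa.
\end{equation}
If $B$ is replaced by $sB$ with $0<s<1$, the same bound holds with an additional factor $s$. For $|I|=\ell$, Lemma \ref{ties}(c) and (\ref{range}) also give $P(D(I)>0)\la\ell$.

The norm of a trigonometric polynomial of degree $2K$ is comparable to its maximum modulus on a grid of mesh $1/(100K)$. By a partition of unity, the kernel of $\Delta_K$ centered at a grid point equals $K\sum_jc_j\phi_j$, with $O(K)$ bumps $\phi_j$ of scale $1/K$ and $\sum_j|c_j|\lesssim1$. Let $\Phi$ be the family of all these bumps for $K\le n$. Its size is polynomial in $n$.

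\begin{lemma}\label{good}
With probability $1-\iota$, the following hold for all admissible $\ell$.
\begin{enumerate}
\item[(a)] Every $X_i$ has modulus $\omega$, and $\|\Delta_K\nu_n\|\la\sqrt{K/n}$ for $K\le n$.
\item[(b)] For dyadic arcs $I$ with $|I|\ge\ell$ and dyadic $z\ge4|I|$,
\[
P_n(D(I)\ge z)\la N(|I|)(|I|/z)^\kappa+1/n.
\]
If $|I|=\ell$, then $P_n(D(I)>0)\la\ell$.
\item[(c)] Let $\ell\le\rho\le1$ and $\ell^HL^{-2}\le b\le L\rho^H$. If $w$ has modulus $C_1\omega$, vanishes outside an arc of length $\rho$ and satisfies $\|w\|\le b$, then
\[
|P_n[S(w)-S(0)]-\En(w)|\la b\rho\,n^{-\epsilon H/3}.
\]
\item[(d)] Let $\phi\in\Phi$ have scale $\rho\ge\ell$ and center $t_0$. If $[w]_\gamma\le C_1B$, $\|w\|\le C_1B(M\rho)^\gamma$ and $w$ vanishes for $|t-t_0|>4M\rho$, then
\[
|P_n\phi^\pm(w)-\nu_n(\phi)-E\phi(\tau_w)|\la N(\rho)/M.
\]
\end{enumerate}
In (c) and (d), expectations are taken over $X$ with $w$ held fixed.
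\end{lemma}

\begin{proof}
After rounding lengths, arcs and amplitudes dyadically, there are only polynomially many choices of the parameters other than $w$. It suffices to treat one choice. Parts (a) and (b) follow from the preceding estimates and Bernstein's inequality.

For (c), let $\theta=n^{-\epsilon H/3}$. The class has a uniform $\theta b$-net of logarithmic size $\la1+\rho(\theta b)^{-1/H}\la\rho n^{1-2\epsilon/3}$. For $w,w'$ in the class, $|S(w)-S(w')|\le\|w-w'\|$. This difference vanishes unless $\Gamma\le2b$ somewhere over the arc, an event of probability $\la\rho$ by Lemma \ref{ties}(c). Apply Bernstein's inequality to that event and to the net. The deviation is $\la\theta b\rho+b\rho n^{-\epsilon/3}$.

For (d), write $N=N(\rho)$ and $\delta=M^{-2}B\rho^\gamma$. The class has a $\delta$-net of logarithmic size $\la M^{1+2/\gamma}$. If $\|w-w'\|\le\delta$, then $|\phi^\pm(w)-\phi(\tau_{w'})|\le O_{w'}(2\delta)$. We have $\|w'\|^{1/H}\lesssim M^{\gamma/H}\rho$ and $\gamma+\gamma/H<1$. Hence Lemma \ref{ties}(d) gives
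\[
EO_{w'}(2\delta)\la N/M,\qquad E|\phi(\tau_{w'})-\phi(\tau)|\le EO_0(2\|w'\|)\la MN.
\]
Both variables are bounded by $2$. Bernstein's inequality on the net bounds the deviation, up to a power of $L$, by
\[
N/M+(M^{2+2/\gamma}N/n)^{1/2}+M^{1+2/\gamma}/n.
\]
This is $O(N/M)$ by (\ref{eta}).
\end{proof}

In the next three lemmas we work on the event that Lemma \ref{good} holds for the sample and for its reflection $-X_1,\ldots,-X_n$. We assume that $\ell$ is admissible, and that $h$ is a minimizer with modulus $2\omega$ and $[h]_\gamma\le B$.

\subsection{Linearization of the estimating equation}
The first lemma bounds $\En$ for the part of $h$ that lies above a slowly varying barrier.

\begin{lemma}\label{comp}
Let $\ell\le\rho\le1$ and $\ell^HL^{-2}\le b\lesssim B\rho^\gamma$. Let $p$ have Lipschitz constant $O(b/\rho)$ on $\T$. Suppose that $w=(h-p)_+$ is at most $b$ and vanishes outside a union $A$ of dyadic arcs of length $\ell$, where $A$ lies in an arc of length $O(\rho)$. Then
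\[
\En(w)\la b|A|(\ell/\rho)^\kappa+b\rho\,n^{-\epsilon H/3}.
\]
\end{lemma}

\begin{proof}
Define $w$ and $u=h-w=\min(h,p)$ on $\T$, and then extend them to $G$. Treating distances below and above $\rho$ separately shows that $[w]_\gamma,[u]_\gamma\lesssim B$ and that $w$ has modulus $O(\omega)$. In our two applications these constants do not depend on $C_1$, which we take larger than all of them.

For one observation, let $x$ maximize $X+u$ and let $y$ maximize $X+w$. Put
\[
W=S(u)+S(w)-S(h)-S(0)\le2b.
\]
The bounds $S(h)\ge(X+h)(x)$ and $S(0)\ge X(y)$ give $W\le w(y)-w(x)$. Exchanging $x$ and $y$ in these bounds gives $W\le u(x)-u(y)$.

Suppose that $W>0$. Then $w(y)>w(x)$, so one of the two points lies over $A$. If both are on the positive sheet, then $u(y)=p(y)$ and $u(x)\le p(x)$. If both are on the negative sheet, then $u(x)=p(x)$ and $u(y)\ge p(y)$. In either case $W\le p(x)-p(y)$. If the sheets differ, then $d(x,y)=1$. Thus in all cases $W\lesssim b\min\{1,d(x,y)/\rho\}$.

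Property (D) now gives $W\lesssim b\sum_I\min\{1,D(I)/\rho\}$, where $I$ runs over the $|A|/\ell$ arcs of $A$. Since $\kappa<1$, Lemma \ref{good}(b) yields
\[
P_nW\la b|A|\{(\ell/\rho)^\kappa+(n\ell)^{-1}\}.
\]
As $h$ is a minimizer, $P_n[S(w)-S(0)]\le P_nW$. Lemma \ref{good}(c) completes the proof.
\end{proof}

\begin{lemma}\label{lin}
For every dyadic $K\le1/(Q\ell)$,
\[
\|\Delta_Kh+\Psi^{-1}\Delta_K\nu_n\|\la BK^{-\gamma}M^{-H/2}.
\]
\end{lemma}

\begin{proof}
Let $\phi\in\Phi$ have scale $\rho=1/K$ and center $t_0$. Write $N=N(\rho)$ and $\rho_1=M\rho$. We first replace $h$ by a localized function $w$. If $\rho_1\ge1/8$, take $w=h$. Otherwise take $w=(h-p)_+$, where
\[
p(t)=h(t_0)-B\rho_1^\gamma+4B\rho_1^{\gamma-1}(|t-t_0|-\rho_1)_+.
\]
In this case $0\le w\le3B\rho_1^\gamma$, and $w$ vanishes for $|t-t_0|\ge2\rho_1$. Also, $h-w$ is constant for $|t-t_0|\le\rho_1$. Minimality and Lemma \ref{good}(c) in the first case, and Lemma \ref{comp} in the second, give
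\[
\En(w)\la B\rho_1^{1+\gamma}(Q^{-\kappa}+n^{-\epsilon H/3})\lesssim B\rho^{1+\gamma}/M.
\]
We used $q\kappa\ge3$ and (\ref{eta}). Truncating $\xi_\phi$ at $L\|\phi\|_*$ shows that $|E[R(w)\xi_\phi]|\la\rho^{-H}\En(w)+\iota\la N/M$. By (\ref{stein}) and Lemma \ref{good}(d),
\begin{equation}\label{local}
|P_n\phi^\pm(w)-\nu_n(\phi)-\Lambda(w,\phi)|\la N/M.
\end{equation}

We now return from $w$ to $h$ when $\rho_1<1/8$. Cover the support of $\phi$ by at most three dyadic arcs $I$ of length $\rho$. If $D(I)<\rho_1/2$ for each of them, then $\phi^\pm(h)=\phi^\pm(w)$. This is clear when neither set of maximizers meets the support of $\phi$. Otherwise, by (D), both sets lie on one sheet within distance $\rho_1$ of $t_0$. There $h-w$ is constant, so the two sets coincide. Lemma \ref{good}(b) therefore gives
\[
|P_n\phi^\pm(h)-P_n\phi^\pm(w)|\la NM^{-\kappa}.
\]
Apply the same argument to $sh$ and $sw$, using (\ref{range}) with $sB$, and let $s\downarrow0$ in (\ref{deriv}). This gives $|\Lambda(h,\phi)-\Lambda(w,\phi)|\la NM^{-\kappa}$. Together with (\ref{opt}) and (\ref{local}), we obtain
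\[
|\Lambda(h,\phi)+\nu_n(\phi)|\la NM^{-H/2}.
\]
Summing over the bumps that form the kernel of $\Delta_K$ gives $\|\Psi\Delta_Kh+\Delta_K\nu_n\|\la BK^{H-\gamma}M^{-H/2}$. Now apply Theorem \ref{hess}(ii), or part (i) of that theorem when $K=1$.
\end{proof}

\subsection{Regularity at the finest scales}
\begin{lemma}\label{improve}
If $B\ge n^{-1/2}M^{H/4}$, then $[h]_\gamma\le B/2$.
\end{lemma}

\begin{proof}
We have $K^{-H}\sqrt{K/n}\le BK^{-\gamma}M^{-H/4}$ at $K=1$ and at $K=1/\ell$, and hence between these values. Put $r=Q\ell$ and $\bar h=\Pi_{1/r}h$. Theorem \ref{hess} and Lemmas \ref{good}(a) and \ref{lin} give $\|\Delta_Kh\|\la BK^{-\gamma}M^{-H/4}$ for $K\le1/r$. Summing, and using $q\gamma<H/8$, we get
\[
[\bar h]_\gamma\le B/4,\qquad\|\bar h'\|\le\lambda:=\ell^HM^{-H/8}/r.
\]
Let $v=h-\bar h$ and $b=\|v\|$. Then $b\lesssim Br^\gamma=\ell^HQ^\gamma$.

It suffices to prove that $b\le\ell^HL^{-2}$. Indeed, we then have $2b\le Bz^\gamma/4$ at distances $z\ge\ell L^{-4/H}$, while $2\omega(z)\le Bz^\gamma/2$ at smaller distances.

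Suppose that $b>\ell^HL^{-2}$. Reflecting the sample if necessary, assume that $v(t_0)=b$. We shall construct a function for which the upper and lower bounds on $\En$ are incompatible.

\emph{Choice of a level.} For $b/2\le a\le3b/4$, let
\[
w_a(t)=(v(t)-a-\lambda|t-t_0|)_+,
\]
and let $A_a$ be the union of the dyadic arcs of length $\ell$ on which $w_a$ is not identically zero. Then $1/n\le|A_a|\le1$. Divide the range of $a$ into $\lceil2L\rceil$ steps of equal length $s$. At some step, $|A_{a-s}|\le2|A_a|$. Put $w=w_{a-s}$ and $A=A_{a-s}$.

The function $w$ has modulus $O(\omega)$, and $s\ga b\ga\ell^H$. So each arc of $A_a$ contains a subarc of length $\ga\ell$ on which $w\ge s/2$. Therefore
\begin{equation}\label{mass}
\|w\|_1\ga b|A|.
\end{equation}

\emph{Upper bound.} Put $\rho=b/\lambda$. Then $\ell QM^{H/8}\la\rho\le\ell Q^2\le|A|Q^2$, and $r\le\rho\le1$. Apply Lemma \ref{comp} with $p(t)=\bar h(t)+a-s+\lambda|t-t_0|$. By (\ref{eta}),
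\begin{equation}\label{up}
\En(w)\la b|A|\{M^{-\kappa(q+H/8)}+Q^{-2}\}.
\end{equation}

\emph{Lower bound.} Let $F$ be the Fej\'er kernel of degree $1/r$. Then $F*v=0$, and $v\ge b/2$ wherever $w>0$. Hence
\[
\frac b2\|w\|_1\le\int wv=\int(w-F*w)v\le b\int F(z)\|w-w(\cdot+z)\|_1\,dz.
\]
The mass of $F$ on $|z|>Cr$ is at most $1/8$ for large $C$. So $\|w-w(\cdot+z)\|_1\ge\|w\|_1/4$ for some $|z|\le Cr$. This difference is supported on a set of measure at most $2|A|$. By (\ref{mass}), Cauchy--Schwarz and Parseval,
\[
\sum_k\min(1,k^2r^2)|\widehat w(k)|^2\ga b^2|A|.
\]
Frequencies below $K$ contribute at most $(Kr)^2b^2|A|$ to this sum. Frequencies above $K$ contribute $\lesssim\sup_{|z|\le1/K}\|w-w(\cdot+z)\|_2^2\lesssim\omega(1/K)^2|A|$. Consequently there is a dyadic $K$ with
\[
1/r\la K\la1/\ell,\qquad\sum_{K\le|k|<2K}|\widehat w(k)|^2\ga b^2|A|.
\]
For every $z$ with $L^{-C_0}\le K|z|\le1/10$, it follows that $\|w-w(\cdot+z)\|_2^2\ga b^2|A|$, and hence that $\|w-w(\cdot+z)\|_1\ga b|A|$. Take $\delta=\ell^HL^{-C}$ and $\beta=L^2/\delta$, with $C$ large. Then $L^{C_0}K^H\le\beta\le n$, and for these $z$,
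\begin{equation}\label{shift}
\int_\T(|w(t)-w(t+z)|-2\delta)_+\,dt\ge\|w-w(\cdot+z)\|_1-4\delta|A|\ga b|A|.
\end{equation}

Let $(x,y)$ be the pair in Lemma \ref{gibbs}, drawn for an independent copy of $X$. We have $R(\pm w)\ge\pm(w(x)-w(\tau))-\Gamma(x)$, and likewise for $y$. By Lemma \ref{gibbs}(c), outside an event of probability $\iota$,
\[
(|w(x)-w(y)|-2\delta)_+\le2R(w)+2R(-w).
\]
Take expectations and condition on the displacement between $x$ and $y$. Lemma \ref{gibbs}(b) and (\ref{shift}) give
\[
\En(w)\ga\beta^{-1}K^Hb|A|\ga(\ell/r)^Hb|A|=M^{-qH}b|A|.
\]
By the last inequality in (\ref{gam}), this contradicts (\ref{up}) for large $n$.
\end{proof}

\subsection{Rate of convergence and limiting distribution}
\begin{proof}[Proof of Theorem \ref{main}]
(i) By the Borel--Cantelli lemma, the event used above occurs for all large $n$, almost surely. By Section \ref{s3}, it suffices to bound a minimizer $h$ of modulus $2\omega$.

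Lemma \ref{good}(c), with $\rho=1$ and $b=L$, gives $\En(h)\la n^{-\epsilon H/3}$. Take a dyadic $K\asymp n^{\epsilon H/40}$. By Theorem \ref{hess}(iii), $|\widehat h(k)|<K^{-5}$ for $|k|\le2K$. Also $\|h-\Pi_Kh\|\la K^{-H}$. Thus $\|h\|\la K^{-H}$, and interpolation with the modulus gives $[h]_\gamma\la K^{-(H-\gamma)}$. Hence $[h]_\gamma\le B$ for the largest admissible $\ell$.

Since $B/2\le(\ell/2)^{H-\gamma}$, Lemma \ref{improve} allows us to halve $\ell$ repeatedly. We reach a deterministic admissible $\ell$ for which
\begin{equation}\label{final}
[h]_\gamma\le B\asymp\max\{n^{-(1-\epsilon)(H-\gamma)},\ n^{-1/2}M^{H/4}\}.
\end{equation}
The exponents $\gamma$, $\epsilon$ and $\eta$ can be arbitrarily small, so the upper bound follows.

For the lower bound let $b=n^{-\alpha-\epsilon}$. If any minimizer has $\|h\|\le b$, then all maximizers of $X_i+h$ have gap at most $2b$ for $X_i$. So (\ref{opt}) implies $|\nu_n(\phi)|\le P_nO_0(2b)$. Take a $\rho$-bump with $\int\phi^2\asymp\rho$, where $\rho=n^{-1+\epsilon}$ if $H<1/2$ and $\rho=1$ otherwise. Lemma \ref{ties}(d) gives
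\[
EO_0(2b)\la b\rho^{1-H}+1/n,
\]
which is smaller than $\sqrt{\rho/n}$ by a power of $n$. On the other hand, $\sqrt n\,\nu_n(\phi)/\|\phi\|_2$ is asymptotically standard normal, because $n\rho\to\infty$. By Markov's inequality, the probability that such a minimizer exists tends to zero.

(ii) Choose $\gamma$ and $\epsilon$ so that $(1-\epsilon)(H-\gamma)>1/2$. Then $B\asymp n^{-1/2}M^{H/4}$ in (\ref{final}). Put $K_n=1/(Q\ell)$. Lemma \ref{lin}, the bound $\|h-\Pi_{K_n}h\|\lesssim BK_n^{-\gamma}$ and (\ref{eta}) give
\[
\|h+\Psi^{-1}\Pi_{K_n}\nu_n\|\la B\{M^{-H/2}+(Q\ell)^\gamma\}\lesssim n^{-1/2}M^{-H/4}.
\]
This holds for both envelopes in Fact \ref{lp}, and therefore for every median.

The variable $\phi(\tau)$ has mean zero and variance $\int\phi^2$. For fixed $K$, the finite dimensional central limit theorem thus shows that $\sqrt n\,\Psi^{-1}\Pi_K\nu_n$ converges in distribution to $\Pi_KU$. For $K\le n$, Bernstein's inequality on a grid gives $E\|\sqrt n\,\Delta_K\nu_n\|\lesssim\sqrt K\log(2K)$. By Theorem \ref{hess},
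\[
E\|\sqrt n\,\Psi^{-1}\Delta_K\nu_n\|\lesssim K^{1/2-H}\log^C(2K).
\]
This is summable over dyadic $K$, and the same bound holds for $E\|\Delta_KU\|$. So $U$ is continuous, and letting $K\to\infty$ proves the convergence in $C(\T)$.

(iii) Fix a trigonometric polynomial $\phi$. For $f\in C(\T)$, the variable $\sqrt n\,P_n[\phi(\tau_{f/\sqrt n})-\phi(\tau)]$ has mean tending to $\Lambda(f,\phi)$ by (\ref{deriv}). Its variance tends to zero by Lemma \ref{ties}(e). If $\|\tilde f-f\|\le a$, then
\[
|\phi^\pm(\tilde f/\sqrt n)-\phi(\tau_{f/\sqrt n})|\le C_\phi\diam\{\Gamma_{f/\sqrt n}\le2a/\sqrt n\}.
\]
By Lemma \ref{ties}(e) again, $\sqrt n$ times the sample average of the right side has mean $O(a)$ and variance tending to zero. Using finite nets, we conclude that
\[
\sqrt n\,\{P_n\phi^\pm(f/\sqrt n)-\nu_n(\phi)\}\to\Lambda(f,\phi)
\]
in probability, uniformly over $f$ in any compact subset of $C(\T)$.

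If $\sqrt n\,\widehat m_n$ were tight, (\ref{opt}) would give $\sqrt n\,\{\int\widehat m_n\Psi\phi-\nu_n(\phi)\}\to0$ in probability for every such $\phi$. The Fourier coefficients of index $k\ge0$ of any subsequential limit would then be independent centered Gaussians with variances $\psi(k)^{-2}$. For $H\le1/2$, Theorem \ref{hess}(i) gives
\[
\sum_k\psi(k)^{-2}\gtrsim\sum_{k\ge2}\frac1{k\log k}=\infty.
\]
The limit would almost surely lie outside $L_2(\T)$, which is impossible for a continuous function.
\end{proof}

The theorem does not identify the factor $n^{o(1)}$ when $H\le1/2$, and it does not cover $H\ge1$ or nonstationary curves. At $H=1/2$, the formal limit $U$ is a random distribution and not a function. This suggests logarithmic corrections to the root-$n$ rate, which we have not proved.

\end{document}
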